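# HORIZON, NOT NONLINEARITY, LETS ZERO-MEAN PER-PARAMETER OPTIMIZERS EMULATE MUON ON WIDE DEEP LINEAR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned optimizers usually apply one shared rule to every entry of a weight matrix, whereas Muon acts on singular values. Can the first kind of optimizer become the second? We answer this for deep linear factorization with Gaussian target and initialization, at any fixed depth $L\ge2$ and in the limit of infinite width. We consider all rules built from Lipschitz entrywise maps and row, column, and matrix normalizations whose updates are centered or odd. At every fixed horizon, such a rule has the same loss curve and update spectra as a linear combination of past gradients, initial weights, and Gaussian noise. Yet with enough steps of unrestricted size, these linear rules approximate every polynomial matrix algorithm and the Muon step, because backpropagation multiplies matrices for them. The best terminal loss at horizon $H$, normalized by width, is $e^{-\Theta(H)}$. Emulating a Muon step to accuracy $\varepsilon$ takes $\Omega(\log(1/\varepsilon))$ steps, and at depth two this order is attained.

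## 1 INTRODUCTION

Muon updates a weight matrix along $\operatorname{polar}(G)=UV^\top$, where $G=U\Sigma V^\top$ is the gradient (Jordan et al., 2024). Anonymous (2026) asks whether this flattening can emerge from meta-optimization. That paper meta-trains a per-parameter MLP optimizer on deep linear factorization and finds that its updates become flatter as the planning horizon grows.

This is puzzling. Singular values depend on the whole matrix, while the MLP sees one entry and a few averages. The theorem of that paper does not address the puzzle, since it optimizes gains in a given singular basis. Two questions remain. What does a per-parameter optimizer compute on this problem, and how close to Muon can any amount of meta-training bring it?

We answer both in the same task, with its coupled modes and Gaussian initialization. All results fix a depth $L\ge2$ and take the width to infinity at a fixed horizon. They concern rules built from Lipschitz operations whose updates are centered or odd (Section 3.2).

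- **Fixed horizon (Section 4.1):** every such optimizer is equivalent to a linear one, with scheduled momentum, an initial-weight term, and injected Gaussian noise. A larger MLP can only change the coefficients.
- **Long horizon (Section 4.2):** linear optimizers approximate the result of any polynomial matrix algorithm, and the exact Muon step. This uses access to the weights and unrestricted step sizes.
- **The rate (Section 4.3):** the optimal meta-objective over the whole class is $e^{-\Theta(H)}$. No update is exactly flat at a finite horizon. The error in emulating a Muon step is at least $e^{-O(H)}$, and it is $e^{-\Theta(H)}$ at depth two.

Section 5 gives the mechanism: three gradient evaluations make the network perform one Newton–Schulz iteration.

## 2 RELATED WORK

**Spectrum-aware matrix optimization.** Ma et al. (2026) analyze a prescribed Muon update on matrix factorization. Du & Su (2026) and Xu (2026) derive polar updates from one-step models. We ask which updates an optimizer without matrix operations can produce. Arora et al. (2018) observed that depth preconditions gradient descent, and our constructions exploit the same dependence of each gradient on the other layers.

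**Learning to optimize.** Shared per-parameter rules are the standard architecture (Andrychowicz et al., 2016; Metz et al., 2022). Moudgil et al. (2026) improve one by appending Newton–Schulz iterations. Yang & Littwin (2023) derive infinite-width limits of entrywise optimizers with finitely many inputs, where gradients have bounded rank. Here gradients have full rank. Optimality results for general first-order methods (Celentano et al., 2020) and matrix–vector algorithms (Dereziński et al., 2026) concern products of a fixed matrix with vectors. Here the iterates are matrices that multiply each other.

**Random matrices.** A single entrywise nonlinearity is known to act on spectra as a linear map plus noise, for products of random matrices (Pennington & Worah, 2017; Péché, 2019) and for orthogonally invariant matrices (Speicher & Wendel, 2024). These are the closest results to Theorem 1. An optimizer loses orthogonal invariance after one step and feeds its non-Gaussian output back into later gradients, and we handle this closed loop.

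Our diagram expansion is in the spirit of Jones & Pesenti (2024). We use a separator argument of Ahn et al. (2016) and a concentration argument of Louart et al. (2018). The lower bounds use the inequality of Haagerup (1979) and Bożejko (1999), together with an obstruction known from the K-theory of free graph algebras (Hartglass & Penneys, 2014). We prove the versions we need.

## 3 SETTING AND META-OBJECTIVE

### 3.1 Deep linear factorization

A *Gaussian matrix* is a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. The target $A$ and the initial weights $W_0^{(1)},\dots,W_0^{(L)}$ are independent Gaussian matrices, $L\ge2$, and

$$\widehat A=W^{(L)}\cdots W^{(1)},\qquad \mathcal L(W)=\tfrac12\|\widehat A-A\|_F^2. \tag{1}$$

Let $W_{>\ell}$ and $W_{<\ell}$ be the products of the layers above and below $\ell$. The gradient is

$$G^{(\ell)}=N^{(\ell)}-T^{(\ell)},\qquad N^{(\ell)}=W_{>\ell}^\top\widehat A\,W_{<\ell}^\top,\qquad T^{(\ell)}=W_{>\ell}^\top A\,W_{<\ell}^\top. \tag{2}$$

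Neurons sit at *levels* $0,\dots,L$. Matrices of layer $\ell$ map level $\ell-1$ to level $\ell$, the target maps level $0$ to level $L$, and transposes map backwards. A *path monomial* is a product in which consecutive levels match. A *path polynomial* is a linear combination of path monomials with common end levels and coefficients independent of $d$. It is *closed* if its two end levels agree.

### 3.2 Two optimizer families

Both families set $W_{t+1}^{(\ell)}=W_t^{(\ell)}-\Delta_t^{(\ell)}$. They may use a fresh Gaussian matrix $Z_t^{(\ell)}$ at each step.

**Per-parameter optimizers.** The inputs of layer $\ell$ at step $t$ are the arrays $\sqrt d\,W_0^{(\ell)}$, $\sqrt d\,G_s^{(\ell)}$, and $\sqrt d\,Z_s^{(\ell)}$ for $s\le t$. The array $\sqrt d\,\Delta_t^{(\ell)}$ is computed from them by finitely many operations of three kinds:

1. Apply a Lipschitz function $\mathbb R^k\to\mathbb R$ entrywise to $k$ arrays.
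2. Multiply entry $(i,j)$ of an array by a Lipschitz function of root-mean-square (RMS) values of available arrays, taken over row $i$, column $j$, or the whole array.
3. Subtract from an array the mean of its entries.

The functions may depend on $t,\ell,H$, but not on $d$ or $(i,j)$. We also require the optimizer to be **zero-mean**: either every update has entries summing to zero, or every update is an odd function of its layer's inputs. This excludes a constant offset, which would have operator norm of order $\sqrt d$.

With positive stabilizers in denominators, the class contains SGD, momentum, Adam, and Adafactor-style rules, with or without Frobenius matching. It contains the MLP optimizer of Anonymous (2026), at any size and with any Lipschitz activation, once its output is centered.

**Linear optimizers.** These are the per-parameter optimizers of the form

$$\Delta_t^{(\ell)}=a_t^{(\ell)}W_0^{(\ell)}+\sum_{s\le t}b_{ts}^{(\ell)}G_s^{(\ell)}+\sum_{s\le t}c_{ts}^{(\ell)}Z_s^{(\ell)}, \tag{3}$$

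with deterministic scalar coefficients.

### 3.3 Meta-objective and spectral diagnostic

Write $\|M\|$ for the operator norm and $|M|_p=(d^{-1}\mathbb E\sum_i\sigma_i(M)^p)^{1/p}$. Taking infima over all per-parameter optimizers, define

$$J_H^\star=\inf\lim_{d\to\infty}\frac{\mathbb E\,\mathcal L(W_H)}d,\qquad
\mu_H^\star=\inf\max_\ell\limsup_{d\to\infty}\big|W_0^{(\ell)}-W_H^{(\ell)}-\operatorname{polar}(G_0^{(\ell)})\big|_2 .$$

The first is the best value that meta-training can reach. The second is the least relative error with which $H$ steps can reproduce one Muon step.

## 4 WHAT A PER-PARAMETER OPTIMIZER CAN LEARN

### 4.1 Fixed horizon: momentum plus noise

**Theorem 1 (Linearization).** *Fix $L\ge2$, a horizon $H$, and a zero-mean per-parameter optimizer. There is a linear optimizer such that, for every closed path polynomial $P$ in $A$ and the weights $W_t^{(\ell)}$ with $t\le H$, the quantity $d^{-1}\operatorname{tr}P$ has the same deterministic limit under both optimizers as $d\to\infty$. Convergence holds in probability and in expectation. If the original rule does not read the weights, one can take all $a_t^{(\ell)}=0$.*

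In particular, the two optimizers have the same limiting loss curve, update norms, and singular value distributions of all gradients and updates. The infimum $J_H^\star$ can be taken over the scalars in Equation 3.

The proof (Appendix B) expands every matrix in series–parallel graphs. Matrix multiplication composes graphs in series, and series graphs have Gaussian entries. Entrywise nonlinearity composes graphs in parallel, and parallel graphs multiply like independent Gaussian matrices.

**Corollary 1 (One step).** *At $H=1$ and infinite width, a zero-mean per-parameter optimizer that does not read the weights cannot beat SGD with the best layerwise learning rates.*

*Proof.* The equivalent update is $b^{(\ell)}G_0^{(\ell)}+c^{(\ell)}Z_0^{(\ell)}$. The product $\widehat A$ is affine in each of the independent centered matrices $Z_0^{(\ell)}$. By Jensen's inequality, removing them does not increase the expected loss. □

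This is consistent with Tables 4 and 8 of Anonymous (2026), although the MLP there is not centered. At $H=1$ and widths $16,32,64$, its gain over SGD stays at $0.008,0.009,0.007$. The gain of the spectral power family grows in proportion to width: $0.016,0.036,0.068$.

### 4.2 Long horizon: every polynomial matrix algorithm

**Theorem 2 (Universality).** *Fix $L\ge2$ and $\varepsilon>0$. For each $\ell$, let $P_\ell$ be a path polynomial in $A$ and the initial weights, from level $\ell-1$ to level $\ell$. There are a horizon $H$ and a linear optimizer such that $\lim_{d\to\infty}|W_H^{(\ell)}-P_\ell|_2\le\varepsilon$ for all $\ell$.*

This covers any fixed number of Muon steps with momentum and finitely many Newton–Schulz iterations, when their input is scaled by fixed constants. Together, Theorems 1 and 2 identify what the class can compute: limits of path polynomials in the task and independent noise. The proof is in Appendix C.

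### 4.3 How long must the horizon be?

**Theorem 3 (Horizon law).** *Let $L\ge2$ and $D=(2L-1)^H$. The following hold for zero-mean per-parameter optimizers at infinite width.*

*(a) The optimal meta-objective satisfies*

$$\tfrac12(LD+1)^{-5}\ \le\ J_H^\star\ \le\ 54L\cdot2^{-\lfloor H/3\rfloor/(4L-4)}. \tag{4}$$

*(b) If $X$ is a fixed linear combination of $W_0^{(\ell)},\dots,W_H^{(\ell)}$, such as a rescaled update, then*

$$\lim_{d\to\infty}\frac1d\,\mathbb E\sum_i(\sigma_i(X)-1)^2\ \ge\ \tfrac19(2D+1)^{-6}. \tag{5}$$

*In particular, $\mu_H^\star\ge\frac13(2D+1)^{-3}$.*

*(c) We have $\mu_H^\star\to0$ as $H\to\infty$. For $L=2$, $\mu_H^\star\le Ce^{-cH}$ with absolute constants $C,c>0$.*

The lower bounds do not depend on the size of the rule, its Lipschitz constants, or its step sizes. They fail once an exact polar factor is available. Indeed, replace the first $L-1$ layers by their polar factors and the last layer by zero. One gradient step of size one then gives $\widehat A=A$.

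## 5 HOW THE NETWORK RUNS NEWTON–SCHULZ

**Stored matrices.** Call a matrix *stored* at layer $\ell$ if it is a linear combination of that layer's inputs so far. A linear optimizer can move each layer to any matrix stored there. By Equation 2, evaluating the gradient with layer $\ell$ set to zero stores $T^{(\ell)}$. One more evaluation stores $N^{(\ell)}$.

**One iteration in three steps.** Keep the first $L-2$ layers at their initial values, with product $B$ (the identity if $L=2$). Let $X_k$ be stored at layer $L$, and put $Q_k=B^\top BA^\top X_k$. One evaluation stores

$$Y_k=T^{(L-1)}=X_k^\top AB^\top,\qquad\text{so that}\qquad Y_kB=Q_k^\top .$$

Place $Y_k$ in layer $L-1$. Two more evaluations store $T^{(L)}=AQ_k$ and $N^{(L)}=X_kQ_k^\top Q_k$. Setting $X_{k+1}=\frac32X_k-\frac12N^{(L)}$ gives

$$Q_{k+1}=\tfrac12Q_k(3I-Q_k^\top Q_k). \tag{6}$$

This is the Newton–Schulz iteration (Björck & Bowie, 1971), applied exactly to the map from inputs to the last hidden level. With $Y_k$ and $AQ_k$ in the last two layers, the network computes

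$$\widehat A=AQ_kQ_k^\top. \tag{7}$$

**Why it cannot go much faster.** By Theorem 1, the weights after $H$ steps behave as polynomials of degree at most $D$. A polynomial between two different levels cannot be bounded below. If it were, it would remain so when its output level is made slightly narrower, which is impossible by a dimension count. The Haagerup–Bożejko inequality turns this failure in operator norm into a Frobenius error that is polynomial in $1/D$ (Appendices A and D).

## 6 DISCUSSION

**Two sources of flatness.** A per-parameter rule can change its update spectrum by injecting noise or by combining gradients taken at different points. At infinite width, only noise is available in the first step of a rule that does not read the weights. A larger effective rank is therefore not by itself evidence of Muon-like computation. The linear optimizer of Theorem 1 is the natural control for such experiments.

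**Scope and limitations.** We send the width to infinity first and give no finite-width error bounds. Rules with a nonzero mean, discontinuous rules, and nonlinear networks are not covered. Our constructions read the weights and probe distant points. They are not Frobenius-matched at a fixed learning rate, and we do not claim that meta-training finds them. The exponents in Equation 4 do not match. For $L\ge3$ we prove that $\mu_H^\star\to0$, but not that it does so exponentially.

## 7 CONCLUSION

On infinitely wide Gaussian deep linear factorization, zero-mean per-parameter optimizers reduce to linear rules with noise. Their ability to emulate Muon comes from the horizon, since each gradient evaluation supplies matrix products that the rule cannot form itself.

## REFERENCES

K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: Norm bounds and applications. arXiv:1604.03423, 2016.

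M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.

Anonymous. Long-horizon meta-objectives induce spectral flattening. Submission to ICLR 2027, 2026.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

Å. Björck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.*, 1971.

M. Bożejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 1999.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Z. Du and W. Su. The Newton–Muon optimizer. arXiv:2604.01472, 2026.

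U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

M. Hartglass and D. Penneys. C\*-algebras from planar algebras II. *J. Funct. Anal.*, 2014.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.

J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

L. Metz et al. Practical tradeoffs between memory, compute, and performance in learned optimizers. *CoLLAs*, 2022.

A. Moudgil, B. Knyazev, and E. Belilovsky. Celo2: Towards learned optimization free lunch. arXiv:2602.19142, 2026.

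S. Péché. A note on the Pennington–Worah distribution. *Electron. Commun. Probab.*, 2019.

J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

R. Speicher and A. Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv preprint, 2024.

T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. *Ann. Probab.*, 2010.

D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.

A. Xu. When is Muon optimal? Radial fragility and minimax geometry. arXiv:2610.21549, 2026.

G. Yang and E. Littwin. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

## A THE INFINITE-WIDTH MODEL

**Words.** Each independent Gaussian matrix and its transpose give two *letters* $e,\bar e$. A letter has a row level $r(e)$ and a column level $s(e)$. A *word* $u=e_1\cdots e_k$ satisfies $s(e_i)=r(e_{i+1})$, and $\bar u=\bar e_k\cdots\bar e_1$. Each level $v$ has an empty word $\varnothing_v$. A *run* is a maximal segment of letters from one matrix.

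Fix relative widths $\omega_v>0$ and a cutoff $K\in\mathbb N\cup\{\infty\}$, with $\omega_0=\omega_L=1$ if $K<\infty$. A word is *admissible* if its runs of target letters have length at most $K$. Let $\mathcal F$ be the Hilbert space with the admissible words as an orthonormal basis, and let $\mathcal F_v$ be spanned by those with row level $v$. The operator $\lambda_e$ prepends $e$, giving zero if the result is not an admissible word. We evaluate path polynomials at

$$c_e=\sqrt{\omega_{r(e)}}\,\lambda_e+\sqrt{\omega_{s(e)}}\,\lambda_{\bar e}^*,\qquad c_{\bar e}=c_e^*.$$

The *standard model* has $\omega\equiv1$ and $K=\infty$. In it, a closed path polynomial at level $v$ satisfies $d^{-1}\mathbb E\operatorname{tr}P\to\tau(P):=\langle\varnothing_v,P(c)\varnothing_v\rangle$. This is the circular limit of Voiculescu (1991), and it also follows from Lemma 3 below.

**Wick polynomials.** Define $\Psi(u)$ by summing over all sets of disjoint adjacent pairs $e\bar e$ in $u$ and replacing each chosen pair by $-\omega_{s(e)}$. These polynomials form a basis, they factor over runs, and $\Psi(u)^*=\Psi(\bar u)$. They satisfy

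$$c_e\Psi(u)=\Psi(eu)+\omega_{s(e)}\mathbf 1_{\{u=\bar eu'\}}\Psi(u'). \tag{8}$$

By induction, for admissible $u$ with column level $v$,

$$\Psi(u)\varnothing_v=\Big(\prod_{e\in u}\omega_{r(e)}\Big)^{1/2}u. \tag{9}$$

In the standard model, $P=\sum_ua_u\Psi(u)$ therefore has $\lim_d|P|_2=\|a\|_2$.

Suppose both levels of $e$ have width one. Then $c_e+c_{\bar e}$ acts as the adjacency matrix of disjoint chains $u,eu,\bar eeu,\dots$ or $u,\bar eu,e\bar eu,\dots$, where $u$ begins with neither letter. A run of length $n$ has Wick polynomial $U_n(c_e+c_{\bar e})$, restricted to its column level. Here $U_0=1$, $U_1=x$, and $U_{n+1}=xU_n-U_{n-1}$. For finite $K$, target chains have $K+1$ vertices. On them, $U_{K+1}$ vanishes and the eigenvalues are $2\cos(j\pi/(K+2))$ for $1\le j\le K+1$.

**Lemma 1 (Norm bound).** *Let $\omega\equiv1$, and let $P=\sum_ua_u\Psi(u)$ have degree at most $n\le K$. Then $\|P(c)\|\le(n+1)^{3/2}\|a\|_2$.*

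*Proof.* First let $K=\infty$. Equation 8 gives

$$\Psi(e_1\cdots e_k)=\sum_{j=0}^k\lambda_{e_1}\cdots\lambda_{e_j}\lambda_{\bar e_{j+1}}^*\cdots\lambda_{\bar e_k}^*.$$

Prepending distinct words of equal length gives partial isometries with orthogonal ranges. So the part of $P$ with given $(k,j)$ has norm at most $(\sum_{|u|=k}a_u^2)^{1/2}$. Sum over $j$ and apply Cauchy–Schwarz over $k$.

Now let $K<\infty$. We have $U_mU_i=U_{|m-i|}+U_{|m-i|+2}+\dots+U_{m+i}$, and $U_{K+1+j}\equiv-U_{K+1-j}$ modulo $U_{K+1}$. For $m,i\le K$, each term with index above $K+1$ cancels another term of the sum. Hence the matrix entries of a target run lie between zero and their values for $K=\infty$. Other runs are unchanged. It follows that the entries of $P(c)$ are bounded in absolute value by those of $\sum_u|a_u|\Psi(u)$ in the standard model. □

**Lemma 2 (No polynomial between levels is bounded below).** *Let $\omega\equiv1$, and let $P$ be a path polynomial from level $v$ to level $v'\ne v$. If $K=\infty$ or $0<v'<L$, then $P(c)$ is not bounded below on $\mathcal F_v$.*

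*Proof.* For general $\omega$, put $\operatorname{Tr}X=\sum_w\omega_w\langle\varnothing_w,X\varnothing_w\rangle$. By Equation 8 and the vanishing of $U_{K+1}$, the admissible $\Psi(u)$ span an algebra containing all $c_e$. By Equation 9, $\operatorname{Tr}(\Psi(u)^*\Psi(u'))$ is zero unless $u=u'$. In that case it is the product of $\omega$ over all levels visited by $u$, with multiplicity. This value is unchanged when $u$ is reversed. Hence $\operatorname{Tr}$ is a positive trace on the algebra and on its norm closure.

Suppose $P$ is bounded below at $\omega\equiv1$. The operators $c_e$ are norm-continuous in $\omega$, so $P$ remains bounded below when $\omega_{v'}$ is slightly less than one. Then $V=P(P^*P)^{-1/2}$ is an isometry from $\mathcal F_v$ into $\mathcal F_{v'}$ that lies in the norm closure. This gives $1=\operatorname{Tr}V^*V=\operatorname{Tr}VV^*\le\omega_{v'}<1$, a contradiction. □

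## B PROOF OF THEOREM 1

### B.1 Diagrams

A *diagram* is a multigraph with a left and a right root. Its vertices carry levels, and each edge is labelled by a Gaussian matrix joining the levels of its endpoints. It must be built from single edges by series composition and by parallel composition, the latter only when the two roots have different levels.

A *block* is a diagram that is not a series composition. A *strand* is a diagram that is not a parallel composition. Every diagram is both a series of blocks and a parallel composition of strands, and every edge lies on a simple path between the roots. Let $\bar\alpha$ be $\alpha$ with its roots exchanged. Let $\langle\alpha,\beta\rangle$ count the isomorphisms from $\alpha$ to $\beta$ that preserve roots, levels, and labels, with parallel edges distinguished.

Write the entries of the Gaussian matrices as $x/\sqrt d$. If $\alpha$ has $n_\alpha$ internal vertices, define

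$$S_\alpha(i,j)=d^{-n_\alpha/2}\sum_\varphi\,:\!\prod_{e\in\alpha}x_{\varphi(e)}\!:\ ,\qquad M_\alpha=d^{-1/2}S_\alpha .$$

Here $\varphi$ assigns $i,j$ to the roots and arbitrary indices to the internal vertices. Colons denote the Gaussian Wick product (Janson, 1997).

Let $(g_\sigma)$ be a centered Gaussian family indexed by strands, with covariance $\langle\sigma,\sigma'\rangle$. Let $g_\alpha$ be the Wick product of the $g_\sigma$ over the strands of $\alpha$.

**Lemma 3 (Two product rules).** *As $d\to\infty$:*

*(a) $|M_\alpha|_p=O(1)$ for every $p<\infty$.*

*(b) For diagrams with root levels $\ell,\ell-1$, the variables $S_\alpha(1,1)$ converge jointly to the $g_\alpha$, in law and in all moments.*

*(c) If $\alpha$ is a block and $\beta=\beta_1\cdots\beta_q$ is a series of blocks, then, with $M_\varnothing=I$ and for every $p<\infty$,*

$$\big|M_\alpha M_\beta-M_{\alpha\beta}-\langle\bar\alpha,\beta_1\rangle M_{\beta_2\cdots\beta_q}\big|_p\to0 .$$

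*Proof.* **Part (a).** By Wick's formula, $\mathbb E\operatorname{tr}(M_{\alpha_1}\cdots M_{\alpha_q})$ is a sum over perfect pairings of equally labelled edges from different diagrams. Identify the endpoints of paired edges, and the roots joined by the trace. A pairing with $m$ vertex classes contributes $d^{m-q/2-\sum_s n_{\alpha_s}/2}$.

Every class meets at least two diagrams. Charge it to one vertex in the first diagram it meets and to one in the last. Fix $1<s<q$. The left root of $\alpha_s$ occurs earlier, and its right root occurs later. The endpoints of each edge both occur earlier or both occur later. By connectivity, some vertex of $\alpha_s$ occurs both earlier and later, and it is never charged. Thus $2m\le\sum_s(n_{\alpha_s}+2)-(q-2)$, and each contribution is at most $d$.

**Power counting.** A product of two Wick monomials is a sum over partial pairings between their edges. Each pairing deletes the paired edges and identifies their endpoints. Give a class with $c$ internal vertices the following *cost*:

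- $c$, if it contains a root;
- $c-1$, if it contains no root and retains an edge;
- $c-2$, otherwise.

Distinct Wick monomials are orthogonal, and each arises from $O(1)$ assignments of the classes that retain an edge. So a pairing of total cost $\kappa$ contributes $O(d^{-\kappa/2})$ in $L^2$. Call a vertex *touched* if one of its edges is paired, and *full* if all are.

**Part (b).** In $S_\alpha(1,1)S_\beta(1,1)$, a touched internal vertex is identified with another vertex, so all costs are nonnegative. The total is zero exactly when every touched internal vertex is full and shares its class with just one other vertex, also internal. A strand is a single edge or has a connected interior. The zero-cost pairings therefore match some strands of $\alpha$ isomorphically to strands of $\beta$ and leave the rest untouched.

This is the product formula for $g_\alpha g_\beta$. By Gaussian hypercontractivity, the errors vanish in every $L^p$, so the formula can be iterated. Since $\mathbb ES_\alpha=0$, the strand variables have Gaussian limiting moments. Every other $S_\alpha$ is asymptotically the corresponding Wick product of its strands.

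**Part (c).** Consider $\sqrt d\,(M_\alpha M_\beta)_{ij}$, and count the summed junction $k$ as an internal vertex. The only class that can have negative cost is $\{k\}$, with cost $-1$ when $k$ is full. The empty pairing gives $S_{\alpha\beta}$.

First let $i,j$ be different neurons, and take a nonempty pairing. Walk along a simple path from $i$ to $k$ that contains a paired edge. Its first touched vertex $a$ is the root or retains an edge, and it is identified with a vertex of $\beta$. So its class has positive cost.

A nonpositive total now forces three things. The class $\{k\}$ has cost $-1$. The class of $a$ is a pair $\{a,b\}$ with $b$ in $\beta$. All other classes have cost zero.

Since $k$ is full, the walk applies to every simple path from $i$ to $k$, so all of them contain $a$. As $\alpha$ is a block, $a=i$. The same walk from $j$ shows that $b$ is the first touched vertex on every simple path from $j$ to $k$. Walking back from $k$ through full vertices shows that the paired edges are exactly those of $\alpha$ and those of $\beta$ between $k$ and $b$. The pairing is thus an isomorphism from $\bar\alpha$ to $\beta_1$, with $q\ge2$. Each such isomorphism contributes $S_{\beta_2\cdots\beta_q}(i,j)$.

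If $i,j$ are the same neuron, there are only $d$ such entries, so only pairings of total cost $-1$ affect the limit in $|\cdot|_2$. These have no class of positive cost. Walking from $k$ shows that they are the isomorphisms from $\bar\alpha$ to $\beta$. They contribute $\langle\bar\alpha,\beta\rangle I$.

This proves (c) for $p=2$. Part (a), Hölder's inequality, and interpolation give all $p$. □

After normalizing the blocks, part (c) is Equation 8. Thus blocks behave as letters of the standard model, and $M_{\beta_1\cdots\beta_q}$ behaves as $\Psi(\beta_1\cdots\beta_q)$.

### B.2 Operator norm bounds

Modify the dynamics as follows. Project each Gaussian matrix onto the operator norm ball of radius $3$, and project each update onto a ball of radius $R_t$ chosen below. These projections are 1-Lipschitz in Frobenius norm and commute with permutations and sign changes.

Divide all arrays by $\sqrt d$. We claim that every array has rows and columns of norm $O(1)$ and is an $O(1)$-Lipschitz function of the Gaussian matrices in Frobenius norm. This holds for gradients, which are built from products of bounded Lipschitz matrices. Operations 1 and 3 preserve both properties.

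For operation 2, the multipliers are bounded. Suppose the row, column, and global RMS values change by $\delta_i,\delta'_j,\delta''$. The resulting change in the multipliers alters an array $M$, in squared Frobenius norm, by at most

$$C\sum_{ij}M_{ij}^2\big(|\delta_i|^2+|\delta_j'|^2+|\delta''|^2\big)\le C'\Big(\sum_i|\delta_i|^2+\sum_j|\delta_j'|^2+d|\delta''|^2\Big). \tag{10}$$

The right side is at most a constant times the squared Frobenius change of the inputs. This proves the claim.

Before projection, each update has $\mathbb E\Delta=0$. In the centered case, this follows from exchangeability of the entries. In the odd case, it follows by negating all neurons of level $\ell$, which preserves the law of the Gaussian matrices and negates $\Delta^{(\ell)}$.

Gaussian concentration gives $\Pr(|u^\top\Delta v|>x)\le2e^{-cdx^2}$ for unit vectors $u,v$. A union bound over two $1/4$-nets gives a constant $R_t$ with $\Pr(\|\Delta\|>R_t)\le e^{-d}$.

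The modified and true dynamics therefore agree with probability $1-O(e^{-d/2})$. All true matrices are bounded by polynomials in $d$ and the norms of the Gaussian matrices, so the exceptional event does not affect limits of expectations. We work with the modified dynamics from now on. In them, normalized traces, RMS values, and array means all have variance $O(1/d)$.

### B.3 The induction

Complete the span of the diagrams of layer $\ell$ in the inner product $\mathbb E g_\alpha g_\beta$, and add the constant array. The result is

$$\mathbb R\oplus\mathcal S_\ell\oplus\mathcal P_\ell,$$

where $\mathcal S_\ell$ is spanned by strands and $\mathcal P_\ell$ by parallel compositions. This space has two descriptions:

- By Lemma 3(b), it is the space of square-integrable functions of the Gaussian family $\mathcal S_\ell$, and $\mathcal P_\ell$ is the sum of the chaoses of order at least two.
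- By Lemma 3(c), each $\phi\in\mathcal P_\ell$ is a square-summable combination of letters. It acts in the standard model with norm at most $2\|\phi\|$.

Say that $M$ *represents* $h$ if $\lim_n\limsup_d|M-M_{h_n}|_2=0$ for finite combinations $h_n\to h$. We use the same term for matrices between any two levels.

**Entrywise operations.** Suppose some arrays represent $h=(h_1,\dots,h_k)$. Then operation 1 with function $F$ produces an array representing $F(h)$. By the Lipschitz bound, it suffices to check this for the arrays $S_{h_i}$ with each $h_i$ finite. For those, Lemma 3(b) gives $\mathbb E(F(S_h)-S_{h'})^2\to\|F(h)-h'\|^2$ for every finite $h'$.

By exchangeability and the variance bound, every RMS value of an array representing $h$ converges in $L^2$ to $\|h\|$. By Equation 10, operation 2 multiplies the represented element by a constant. In the same way, operation 3 subtracts its expectation.

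**Matrix products.** Suppose bounded matrices $M,M'$ represent path polynomials $h,h'$ in single edges and finitely many elements $\phi$ of the spaces $\mathcal P_\ell$. Approximating each $\phi$ by finite sums gives $h_n\to h$ and $h_n'\to h'$ in operator norm. In particular, $\lim_d|M_{h_n}|_6$ is bounded in $n$, and likewise for $h_n'$. Interpolation upgrades both approximations to $|\cdot|_4$. Hölder's inequality and Lemma 3(c) then show that $MM'$ represents $hh'$. The same argument applies to longer products, and normalized traces converge to $\tau$.

**The closed loop.** Suppressing $\ell$, we construct $\gamma_t\in\mathcal S_\ell$ and $\phi_t\in\mathcal P_\ell$ by induction on $t$. Let $\mathcal G_t\subset\mathcal S_\ell$ be the span of $\gamma_0,\dots,\gamma_t$ and the single edges $W_0,Z_0,\dots,Z_t$. Omit $W_0$ if the rule does not read the weights. We claim:

1. $G_t$ represents $\gamma_t+\sum_{s<t}\beta_{ts}\phi_s$ for some scalars $\beta_{ts}$.
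2. $\Delta_t$ represents $y_t+\phi_t$, where $y_t\in\mathcal G_t$ and $\phi_t$ is a function of the Gaussian variables in $\mathcal G_t$.
3. These elements are path polynomials in single edges and the $\phi$'s of all layers.

Assume this before time $t$. The weights $W_t$ then represent path polynomials, and so does $G_t$. Expand the latter in Wick polynomials. Words of length at least two are series compositions, so they lie in $\mathcal S_\ell$. Words of length one are single edges or earlier $\phi_s$ of the same layer. This proves claim 1 and shows that $\gamma_t$ is a path polynomial.

All inputs of the rule now represent functions of $\mathcal G_t$, and hence so does $\Delta_t$. This function has mean zero. Its projection $y_t$ onto $\mathcal S_\ell$ lies in $\mathcal G_t$, because the orthogonal complement of $\mathcal G_t$ in $\mathcal S_\ell$ is independent of $\mathcal G_t$. Call the remainder $\phi_t$. This proves claims 2 and 3.

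**The linear optimizer.** Use claim 1 to eliminate the $\gamma_s$ from $y_t$. The represented elements then satisfy

$$\Delta_t=a_tW_0+\sum_{s\le t}b_{ts}G_s+\zeta_t,$$

where $\zeta_t$ is a combination of noise edges and $\phi$'s. It is therefore a combination of letters orthogonal to the target and initial weights. Gram–Schmidt gives $\zeta_t=\sum_{s\le t}c_{ts}z_s$ with orthonormal $z_s$, where redundant directions receive zero coefficients.

Joint moments in the standard model depend only on inner products of letters. They are unchanged when the $z_s$ are replaced by the letters of independent Gaussian matrices. After this replacement, the recursion is Equation 3. □

## C PROOF OF THEOREM 2

Work in the standard model, with countably many noise letters in each layer. Let $\mathcal R_\ell$ consist of the path polynomials that are operator norm limits of polynomials that can be stored at layer $\ell$. Procedures can be run one after another, so $\mathcal R_\ell$ is a vector space. It contains the layer's initial and noise matrices. By Section 5 and continuity, the spaces $\mathcal R_\ell$ are closed under $N^{(\ell)}$ and $T^{(\ell)}$. It suffices to show that they contain all path monomials.

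**Averaging.** Let $E_Z$ delete all Wick words containing letters of the noise matrices $Z$. Suppose $P(Z)\in\mathcal R_\ell$ for every choice of fresh noise. The average over $n$ disjoint choices is within $O(n^{-1/2})$ of $E_ZP$ in coefficient norm, and it has fixed degree. By Lemma 1, $E_ZP\in\mathcal R_\ell$.

The map $E_Z$ is the conditional expectation onto the other letters. It commutes with multiplication by polynomials not involving $Z$. For such a polynomial $P$,

$$E_Z[Z^\top PZ]=\tau(P)I,\qquad E_Z[ZPZ^\top]=\tau(P)I,\qquad E_Z[ZPZ]=0 .$$

**Triple products.** Let matrices named $X$ lie in $\mathcal R_{\ell+1}$, and those named $Y$ in $\mathcal R_\ell$. Put fresh noise in all other layers and average $N^{(\ell)}$ and $N^{(\ell+1)}$. This gives $X^\top XY\in\mathcal R_\ell$ and $XYY^\top\in\mathcal R_{\ell+1}$.

By polarization, right multiplication by $Y_1Y_2^\top+Y_2Y_1^\top$ preserves $\mathcal R_{\ell+1}$. Apply this twice and use

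$$E_Z\big[(Y_1Z^\top+ZY_1^\top)(ZY_2^\top+Y_2Z^\top)\big]=Y_1Y_2^\top+\tau(Y_1^\top Y_2)I .$$

We obtain $XY_1Y_2^\top\in\mathcal R_{\ell+1}$, and symmetrically $X_1^\top X_2Y\in\mathcal R_\ell$. Consequently,

$$X_1X_2^\top X_3=E_Z\big[X_1(X_2^\top X_3Z)Z^\top\big]\in\mathcal R_{\ell+1},\qquad
Y_1Y_2^\top Y_3=E_Z\big[Z^\top(ZY_1Y_2^\top)Y_3\big]\in\mathcal R_\ell .$$

**All paths.** Consider a path from level $\ell-1$ to level $\ell$ whose factors are elements of the spaces $\mathcal R_j$ or their transposes. If it has more than one factor, it has three consecutive steps that are not all in one direction. Their product is one of the triples above, or a transpose of one. It can therefore be replaced by a single factor. By induction, the path lies in $\mathcal R_\ell$.

Finally, replace each occurrence of $A$ in a monomial by $(AZ_{<L}^\top)Z_{<L}$, where $Z_{<L}$ is a product of fresh noise matrices in the first $L-1$ layers. The factor $AZ_{<L}^\top$ is a value of $T^{(L)}$, so the new monomial lies in $\mathcal R_\ell$. Averaging recovers the original monomial. □

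## D PROOF OF THEOREM 3

### D.1 Lower bounds

By Theorem 1, it suffices to treat linear optimizers. By Equations 2 and 3, their weights up to time $H$ are path polynomials of degree at most $D$ in independent Gaussian matrices. In this subsection, $|\cdot|_2$ denotes its limit as $d\to\infty$.

**Terminal loss.** The residual $E=\widehat A-A$ has degree at most $n=LD$. Evaluate it with $\omega\equiv1$ and the odd cutoff $K\in\{n,n+1\}$. The cutoff removes the small singular values of the target. By the eigenvalues listed in Appendix A, $A$ is bounded below on $\mathcal F_0$ by

$$2\sin\frac\pi{2(K+2)}\ge\frac2{K+2}\ge\frac1{n+1}.$$

If $\|E\|<1/(n+1)$, then $\widehat A=A+E$ is bounded below, and so is its first factor $W_H^{(1)}$. Since $0<1<L$, this contradicts Lemma 2. Lemma 1 now gives $(n+1)^{3/2}|E|_2\ge1/(n+1)$. This is the lower bound in Equation 4.

**Flatness.** Use the standard model. By Lemma 2, $\|X^*X-I\|\ge1$. By Lemma 1, $|X^*X-I|_2\ge(2D+1)^{-3/2}$.

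Let $\delta^2$ be the left side of Equation 5, and assume $\delta\le1$. Then $|X|_2\le2$, so $\|X\|\le2(D+1)^{3/2}$. Hence

$$|X^*X-I|_2\le(1+\|X\|)\,\delta\le3(D+1)^{3/2}\delta .$$

Combining the two bounds proves Equation 5. The bound on $\mu_H^\star$ follows because $\|X-Q\|_F^2\ge\sum_i(\sigma_i(X)-1)^2$ for every orthogonal $Q$.

### D.2 Upper bounds

We work on the event that the target and initial weights have norm at most $3$. Its complement has exponentially small probability and does not affect the limits.

**Small singular values.** Fix $0<x<1$. A Gaussian matrix plus an independent matrix has, in expectation, at most $(2x+o(1))d$ singular values below $x$.

To see this, delete $\lceil xd\rceil$ columns. The squared distance of each remaining column from the span of the others stochastically dominates $\chi^2_{\lceil xd\rceil+1}/d$. The identity $\sum_i\sigma_i^{-2}=\sum_i\operatorname{dist}_i^{-2}$ (Tao & Vu, 2010) gives $\mathbb E\sum_i\sigma_i^{-2}\le(1+o(1))d/x$. Markov's inequality and interlacing finish the argument.

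By the min–max principle, a product of $q$ matrices has at most as many singular values below $x^q$ as its factors together have below $x$.

**Terminal loss.** Run Equation 6 from $X_0=3^{2-2L}W_0^{(L)}$. Then $Q_0$ is a product of $2L-2$ Gaussian matrices, each divided by $3$. It is a contraction, and its limiting singular value law $\nu$ satisfies $\nu([0,y))\le12L\,y^{1/(2L-2)}$.

One iteration maps $r=1-\sigma^2$ to $r^2(3+r)/4\le r^2$. With $\xi$ a standard exponential variable,

$$\lim_d|I-Q_kQ_k^\top|_2^2\le\int e^{-2^{k+1}\sigma^2}d\nu=\mathbb E\,\nu\Big(\big[0,\sqrt{\xi/2^{k+1}}\big)\Big)\le12L\cdot2^{-(k+1)/(4L-4)}. \tag{11}$$

Reaching Equation 7 takes the initial gradient evaluation, $3k$ evaluations for the iterations, and two more to store $Y_k$ and $AQ_k$. Taking $k+1=\lfloor H/3\rfloor$ and using $\|A\|\le3$ proves the upper bound in Equation 4. For $H<3$, zero updates already satisfy it.

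**The Muon step at every depth.** The gradient $G_0^{(\ell)}$ is a product of $L-1$ Gaussian matrices and the shifted Gaussian matrix $\widehat A-A$. Its limiting singular value law is therefore compactly supported and has no atom at zero. So Newton–Schulz polynomials in $G_0^{(\ell)}$ approximate its polar factor in $|\cdot|_2$. Theorem 2 gives $\mu_H^\star\to0$.

**The Muon step at depth two.** The construction above stores a contraction $Y=Q_k^\top$ at layer 1. Put $R=(YY^\top)^{1/2}$. By Equation 11, $\limsup_d|I-R|_2\le C2^{-k/8}$.

For $X$ stored at layer 2, six evaluations store

$$Y'=X^\top XY,\qquad X'=XYY^\top,\qquad X'Y'Y'^\top=(XR^2X^\top)^2X .$$

Start from the contraction $\widetilde X_0=G_0^{(2)}/36$ and iterate

$$\widetilde X_{j+1}=\tfrac14\big(5I-(\widetilde X_jR^2\widetilde X_j^\top)^2\big)\widetilde X_j .$$

Let $f(\sigma)=\sigma(5-\sigma^4)/4$ act on singular values, and let $f^j$ be its $j$-th iterate. Then $\widetilde X_jR=f^j(\widetilde X_0R)$ is a contraction, and so $\|\widetilde X_j\|\le(5/4)^j$.

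The odd function $f$ is $5/4$-Lipschitz on $[-1,1]$. By symmetric dilation, it is also $5/4$-Lipschitz on contractions in Frobenius norm. Therefore

$$\|\widetilde X_j-f^j(\widetilde X_0)\|_F\le\|\widetilde X_j(I-R)\|_F+\|f^j(\widetilde X_0R)-f^j(\widetilde X_0)\|_F\le2(5/4)^j\|I-R\|_F .$$

With $k=4j$, the resulting error in $|\cdot|_2$ is exponentially small in $j$, since $5/4<\sqrt2$.

Finally, put $r=1-\sigma^4$. Bernoulli's inequality gives $f(\sigma)^4=(1-r)(1+r/4)^4\ge1-r^2$. Hence $1-f^j(\sigma)\le e^{-2^j\sigma^4}$. The limiting fraction of singular values of $\widetilde X_0$ below $y$ is $O(\sqrt y)$. As in Equation 11,

$$\limsup_d\big|f^j(\widetilde X_0)-\operatorname{polar}(G_0^{(2)})\big|_2^2=O(2^{-j/8}).$$

Transposing the problem exchanges the two layers, so the same procedure handles layer 1. A last update moves each layer to its initial value minus the stored approximation. The whole procedure takes $O(j)$ steps, which proves $\mu_H^\star\le Ce^{-cH}$. □
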